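\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Trend Filtering beyond Grids:\\ Optimal Rates of Every Order from Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph trend filtering denoises a signal by penalizing the $\ell_1$ norm of its $m$-th graph derivative. For $m=1$, it is known to attain the univariate rate on every connected graph. For $m\ge2$, optimal rates have required a grid or an incoherence condition on the Laplacian eigenvectors. We remove this requirement. For every $m$ and every connected graph, trend filtering attains the univariate rate $n^{-2m/(2m+1)}$, with no logarithmic factor. Thus the path is the hardest graph at every order, up to a constant. More generally, every bounded-degree graph with a $d$-dimensional isoperimetric inequality enjoys the minimax rate of the $d$-dimensional grid, up to a constant if $m\ne d/2$ and up to one logarithm if $m=d/2$. The proof compares derivatives of different orders one scale at a time. Its main tool is a family of averaging operators built from isoperimetry alone.
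\end{abstract}

\section{Introduction}
Recovering a signal from noisy values on the nodes of a graph is a basic task in learning from images, spatial data and networks. Graph trend filtering \citep{wang2016} is a standard method for it. It extends locally adaptive splines and univariate trend filtering \citep{mammen1997,tibshirani2014} by penalizing the $\ell_1$ norm of an $m$-th order graph derivative. The case $m=1$ is total variation denoising, or the graph fused lasso. On $n$ points of a line, the optimal mean squared error for signals of bounded $m$-th order variation is $n^{-2m/(2m+1)}$.

Most of the sharp theory concerns grids, whose eigenvectors are explicit. \citet{hutter2016} and \citet{sadhanala2016} treated $m=1$. \citet{wang2016} and \citet{sadhanala2017} treated higher orders in two dimensions, and \citet{sadhanala2021} treated all orders and dimensions, up to logarithmic factors. For $m=1$, the grid rates extend to nearest neighbor graphs by an embedding argument \citep{padilla2020}.

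Much less is known on general graphs. \citet{wang2016} gave a bound in terms of the pseudoinverse of the derivative. It holds on every graph, but on the path it is no better than $n^{-1/2}$, whatever the order. Their sharper bounds assume incoherent eigenvectors or an entropy estimate, which must be verified for the graph at hand. \citet{padilla2018} proved that for $m=1$ the rate $n^{-2/3}$ holds on \emph{every} connected graph. Their argument passes to a spanning tree and orders it by depth-first search. It does not extend to higher orders, because deleting edges can greatly increase a higher derivative. For example, deleting one edge of the $n$-cycle can raise the third-order variation of $\sin(2\pi x/n)$ from order $n^{-2}$ to order $n^{-1}$.

As \citet{sadhanala2022} observe, the theory has therefore been largely confined to particular dimensions, graphs and orders. This leaves a basic question: \textit{does trend filtering of every order attain the univariate rate on every connected graph, and what property of a graph guarantees the rate of a $d$-dimensional grid?}

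We answer both parts. Our starting point is the work of \citet{guan2025} on over-smoothing. They study the quadratic energies of the same graph derivatives, compare consecutive orders by applying a Poincar\'e inequality to powers of the Laplacian, and relate this comparison to heat diffusion. Their constants involve the spectral gap, which describes only the coarsest scale of the graph. We carry out the comparison in $\ell_1$ and at every scale. Our contributions are as follows. We show that an isoperimetric inequality yields averaging operators with a Poincar\'e-type inequality at each scale. Combining them with heat diffusion, we prove an oracle inequality for trend filtering of every order that uses no information about eigenvectors. We deduce the univariate rate on all connected graphs and the grid rate on all bounded-degree graphs with $d$-dimensional isoperimetry. Finally, we give lower bounds that match up to constants, except for a logarithmic gap at $m=d/2$.

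\section{Preliminaries and Notation}
Let $G=(V,E,\omega)$ be a connected undirected graph with $n\ge2$ nodes and positive edge weights. The nodes carry the counting measure. The Laplacian is $Lf(x)=\sum_y\omega_{xy}(f(x)-f(y))$, and $\omega(\partial S)$ is the total weight of the edges leaving $S\subset V$. Logarithms are to base $2$.

\begin{definition}
Let $f:V\to\R$ and let $m\ge1$ be an integer.
\begin{itemize}
\item The \textbf{$m$-th order energy} is $\En_m(f)=\langle f,L^mf\rangle$. Up to normalization, this is the energy of \citet{guan2025}.
\item The \textbf{$m$-th order variation} is its $\ell_1$ counterpart: for $r\ge1$,
\[
\T_1(f)=\sum_{\{x,y\}\in E}\omega_{xy}|f(x)-f(y)|,\qquad \T_{2r}(f)=\|L^rf\|_1,\qquad \T_{2r+1}(f)=\T_1(L^rf).
\]
\item Given $Y=f^*+\sigma g$, where $f^*$ is unknown and $g$ is a standard Gaussian vector in $\R^V$, the \textbf{graph trend filtering} estimator is
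\[
\hat f_\lambda=\operatorname*{arg\,min}_{f}\ \tfrac12\|Y-f\|_2^2+\lambda\T_m(f).
\]
\end{itemize}
\end{definition}

On unweighted graphs this is the estimator of \citet{wang2016}, whose index is $k=m-1$. Our assumptions on the graph involve only first derivatives.

\begin{definition}[\textbf{Dimension at least $d$}]
Let $d\ge1$ be real and let $\kappa>0$. We write $G\in\G(d,\kappa)$ if every nonempty $S\subset V$ with $|S|\le n/2$ satisfies the isoperimetric and Faber--Krahn inequalities
\begin{align}
\omega(\partial S)&\ge\kappa|S|^{1-1/d},\tag{I}\label{I}\\
\En_1(f)&\ge\kappa|S|^{-2/d}\|f\|_2^2\quad\text{for all $f$ supported in $S$.}\tag{F}\label{FK}
\end{align}
\end{definition}

The following standard facts show how broad these classes are. All proofs are given in the Appendix.

\begin{theorem}\label{thm:class}
\begin{itemize}
\item[(a)] Every connected graph with edge weights at least $1$ belongs to $\G(1,1)$.
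\item[(b)] If \eqref{I} holds and all weighted degrees are at most $D$, then $G\in\G(d,\min\{\kappa,\kappa^2/(2D)\})$.
\item[(c)] The class $\G(d,\kappa)$ is closed under adding edges and increasing weights.
\end{itemize}
\end{theorem}

From now on, $\alpha=m/d$. The letters $C,c$ denote positive constants that depend only on $m,d,\kappa$ and may change from line to line. For a matrix $M$, the norm $\|M\|_{1\to2}$ is the largest Euclidean norm of a column. For $1\le p\le2$ we let $p'$ be the conjugate exponent and put
\[
|u|_p=n^{1-1/p}\|u\|_p .
\]
These norms are nondecreasing in $p$, they satisfy H\"older's interpolation inequality, and $|u|_1=\|u\|_1$. Doubly stochastic matrices are contractions in each of them.

\section{Theoretical analysis of higher-order variations}
\subsection{Comparison of orders at each scale}
The Poincar\'e inequality bounds the distance from a function to its global mean by its first derivative. We need a version in which the mean is taken over about $N$ nodes. On a grid one averages over boxes. The next theorem provides a substitute on any graph satisfying \eqref{I}.

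\begin{theorem}[\textbf{Averaging from isoperimetry}]\label{thm:avg}
Assume \eqref{I}. For every $N\in[1,n]$ there is a symmetric doubly stochastic matrix $A$, with all entries at most $1/N$, such that
\[
\|u-Au\|_1\le4^{d+3}\kappa^{-1}N^{1/d}\,\T_1(u)\qquad\text{for all }u.
\]
In particular, $\|A\|_{1\to2}\le N^{-1/2}$.
\end{theorem}

Such estimates are called pseudo-Poincar\'e inequalities, and they are a classical way to prove isoperimetry \citep{coulhon1993}. Theorem~\ref{thm:avg} goes in the opposite direction, with no assumption on degrees, volume growth or local geometry. Its proof uses duality with metrics, as in the spreading metric method \citep{even2000}, and a clustering step in the style of \citet{lin1992}.

Theorem~\ref{thm:avg} lowers the order by one. Heat diffusion lowers it by any even number.

\begin{theorem}[\textbf{Averaging by heat diffusion}]\label{thm:heat}
Assume \eqref{FK}, let $m\ge2$ and put $r=\lfloor m/2\rfloor$. For $N\in[1,n]$ let $t=N^{2/d}$ and $H=I-(I-e^{-tL})^r$. Then
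\[
\|H\|_{2\to2}\le1,\qquad\|H\|_{1\to2}\le CN^{-1/2},\qquad I-H=N^{2r/d}ML^r,
\]
where $M$ is doubly stochastic.
\end{theorem}

This follows from the usual Nash argument for heat kernels \citep{grigoryan1994,goel2006}.

\subsection{Size of the variation balls}
Odd orders $m\ge3$ need both kinds of averaging, and the two need not commute. We connect them through an entropy bound for the first-order ball.

\begin{theorem}\label{thm:entropy}
Assume \eqref{I} and define $p\in(1,2)$ by $p'=2d+4$. For every integer $j\ge1$, the set $\{u:\sum_xu(x)=0,\ \T_1(u)\le1\}$ can be covered by $2^j$ balls of radius $C(n/j)^{1/d}$ in the norm $|\cdot|_p$.
\end{theorem}

We can now bound the correlation between noise and signals of small variation. Define
\[
\Psi(N)=\begin{cases}N^{\alpha-1/2}&\text{if }\alpha>1/2,\\ (\log 2N)^{3/2}&\text{if }\alpha=1/2,\\ (\log 2N)^{1/2}&\text{if }\alpha<1/2.\end{cases}
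\]

\begin{theorem}[\textbf{Localized Gaussian width}]\label{thm:width}
Let $G\in\G(d,\kappa)$, $m\ge1$ and $N\in[1,n]$. Then
\[
\E\sup\Big\{\langle g,f\rangle:\ \T_m(f)\le1,\ \|f\|_2\le\Psi(N)\sqrt{N/n}\Big\}\le C\,\Psi(N).
\]
\end{theorem}

\section{Theoretical analysis of trend filtering}
Our main result is an oracle inequality with leading constant one. It makes no assumption on the signal.

\begin{theorem}\label{thm:oracle}
There is a constant $C_*=C_*(m,d,\kappa)$ with the following property. Let $G\in\G(d,\kappa)$, $N\in[1,n]$ and $\lambda\ge C_*\sigma\Psi(N)$. For every $f^*$ and every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\|\hat f_\lambda-f^*\|_2^2\le\inf_f\Big\{\|f-f^*\|_2^2+4\lambda\T_m(f)\Big\}+\sigma^2\Big(\frac{2C_*^2\,n}{N}+4t\Big).
\]
\end{theorem}

To state rates, let $\mathcal K(\beta)=\{f:\T_m(f)\le\beta\sigma n\}$ for $0<\beta\le1$. The canonical scaling in the literature on grids is $\sigma=1$ and $\T_m(f^*)\le n^{1-m/d}$, which corresponds to $\beta=n^{-m/d}$.

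\begin{theorem}\label{thm:rates}
Let $G\in\G(d,\kappa)$ and $0<\beta\le1$. There is a value of $\lambda$, depending only on $m,d,\kappa,n,\sigma,\beta$, for which
\[
\sup_{f^*\in\mathcal K(\beta)}\frac1n\E\|\hat f_\lambda-f^*\|_2^2\le\frac{C\sigma^2}{n}+C\sigma^2\cdot
\begin{cases}\beta^{2d/(2m+d)}&\text{if }m>d/2,\\ \beta\,(\log(2/\beta))^{3/2}&\text{if }m=d/2,\\ \beta\,(\log(2/\beta))^{1/2}&\text{if }m<d/2.\end{cases}
\]
In particular, let $G$ be any connected unweighted graph, $\sigma=1$ and $\T_m(f^*)\le n^{1-m}$. Then the mean squared error is at most $C_mn^{-2m/(2m+1)}$, where $C_m$ depends only on $m$.
\end{theorem}

These rates are sharp for $m\ne d/2$. Let
\[
\mathcal R(\beta)=\inf_{\hat f}\sup_{f^*\in\mathcal K(\beta)}\frac1n\E\|\hat f-f^*\|_2^2
\]
be the minimax risk over all estimators. The lower bounds below use the familiar device of placing an $\ell_1$ ball or a Euclidean ball inside the class; compare \citet{sadhanala2016,sadhanala2017}.

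\begin{theorem}\label{thm:lower}
Let $G\in\G(d,\kappa)$ be unweighted, with degrees at most $\Gamma$. The following hold with $c=c(m,d,\kappa,\Gamma)>0$.
\begin{itemize}
\item[(a)] If $\sqrt{\log2n}/n\le\beta\le1$, then $\mathcal R(\beta)\ge c\sigma^2\big(1/n+\beta\sqrt{\log(2/\beta)}\big)$.
\item[(b)] Suppose that every ball of radius $R\ge1$ in the graph distance has at most $\Gamma R^d$ nodes. Then $\mathcal R(\beta)\ge c\sigma^2\big(1/n+\beta^{2d/(2m+d)}\big)$ for all $0<\beta\le1$.
\end{itemize}
\end{theorem}

For $m<d/2$ and $\beta$ in the range of (a), trend filtering is therefore minimax optimal up to a constant on each bounded-degree graph of the class. For $m>d/2$, it is optimal up to a constant on each graph of the class that also has $d$-dimensional volume growth.

At $m=d/2$ our two bounds differ by the factor $\log(2/\beta)$. In this one case, the known bounds for the grid itself \citep{hutter2016,sadhanala2021} are better than ours by a factor $\sqrt{\log n}$ under the canonical scaling.

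\section{Verification on examples}
We check the hypotheses for three families of unweighted graphs, using the canonical scaling.

\paragraph{Connected graphs.} Every connected graph belongs to $\G(1,1)$, and the path satisfies Theorem~\ref{thm:lower}(b) with $d=1$. Hence the largest minimax risk among connected graphs on $n$ nodes is of order $n^{-2m/(2m+1)}$. Trend filtering attains it with a tuning parameter that does not depend on the edges. The case $m=1$ recovers the rate of \citet{padilla2018}.

\paragraph{Grids and graphs containing them.} The grid $\{1,\dots,\ell\}^d$ satisfies \eqref{I} with a constant independent of $\ell$ \citep{bollobas1991}, and it has $d$-dimensional volume growth. For $m>d/2$ we obtain the exact order $n^{-2m/(2m+d)}$, which removes the logarithmic factor from the earlier bounds for graph trend filtering. By Theorem~\ref{thm:class}(c), the upper bound persists after adding arbitrary edges, although this changes both the signal class and the eigenvectors.

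\paragraph{Isoperimetric dimension above two.} On every bounded-degree graph satisfying \eqref{I} with $d>2$, total variation denoising has worst-case error of order $n^{-1/d}\sqrt{\log n}$, and no estimator does better. No embedding into a grid is needed.

\section{Conclusion}
Two first-order inequalities control the risk of graph trend filtering at every order. Connectedness gives the rate of the path, and isoperimetry with bounded degrees gives the rate of the grid. We have not determined the correct power of the logarithm at $m=d/2$.

\appendix

\section{Results used from the literature}
\begin{itemize}
\item[(R1)] \textbf{Low $M^*$ estimate} \citep{pajor1986}. Let $\|\cdot\|$ be a norm on $\R^n$, let $T$ be an $n\times n$ matrix, and put $w=\E\sup_{\|h\|\le1}\langle g,Th\rangle$. For every integer $j\ge1$ there is a subspace of codimension less than $j$ on which $\|Tv\|_2\le Cwj^{-1/2}\|v\|$. The constant is absolute.
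\item[(R2)] \textbf{Carl's inequality} \citep{carl1981}. Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ be norms on a finite-dimensional real space, and let $a,\gamma>0$. Suppose that for every $j\ge1$ there is a subspace of codimension less than $j$ on which $\|u\|_{(2)}\le aj^{-\gamma}\|u\|_{(1)}$. Then, for every $j\ge1$, the unit ball of $\|\cdot\|_{(1)}$ is covered by $2^j$ balls of radius $C_\gamma aj^{-\gamma}$ in $\|\cdot\|_{(2)}$.
\item[(R3)] \textbf{Gaussian concentration} \citep{ledoux2001}. If $Z$ is a $1$-Lipschitz function of $g$ and $\mathbb P(Z\le z)\ge1/2$, then $\mathbb P(Z>z+\sqrt{2t})\le e^{-t}$ for all $t\ge0$.
\item[(R4)] \textbf{Minimax risks of balls} \citep{donoho1994,birge2001}. Consider the model $Y=f^*+\sigma g$ with loss $\|\hat f-f^*\|_2^2$. The minimax risk over a Euclidean ball of radius $b$ in a $j$-dimensional subspace is at least $c\min\{b^2,j\sigma^2\}$. The minimax risk over $\{\|f\|_1\le b\}$, for $b\le\sigma n$, is at least $c\min\{b^2,\sigma b\sqrt{\log(2\sigma n/b)}\}$. The constants are absolute.
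\end{itemize}

\section{Proofs of theorems}
We repeatedly use the coarea formulas
\[
u=\min u+\int_{\min u}^{\max u}\one_{\{u>t\}}\,dt,\qquad \T_1(u)=\int_{\R}\omega(\partial\{u>t\})\,dt .
\]
They have the following consequence. If a seminorm vanishes on constants and is at most $a\,\omega(\partial S)$ at every indicator $\one_S$, then it is at most $a\T_1$ everywhere.

Here is a first application. Assume \eqref{I}, let $1-1/p\le1/d$, and write $\bar u$ for the mean of $u$. For nonempty $S$ with $|S|\le n/2$,
\[
|\one_S|_p=|S|(n/|S|)^{1-1/p}\le n^{1/d}|S|^{1-1/d}\le\kappa^{-1}n^{1/d}\omega(\partial S).
\]
Subtracting the mean at most doubles the norm. After this subtraction, replacing $S$ by its complement only changes the sign. Therefore
\begin{equation}\label{eq:global}
|u-\bar u|_p\le2\kappa^{-1}n^{1/d}\,\T_1(u).
\end{equation}

\subsection{Proof of Theorem \ref{thm:class}}
(a) Inequality \eqref{I} holds because some edge leaves $S$. Let $f$ be supported in $S$. A shortest path from a maximizer of $|f|$ to $V\setminus S$ has at most $|S|$ edges. Cauchy--Schwarz along this path gives $\|f\|_\infty^2\le|S|\En_1(f)$, so $\|f\|_2^2\le|S|^2\En_1(f)$.

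(b) Let $f$ be supported in $S$. The coarea formula for $f^2$, followed by Cauchy--Schwarz, gives
\[
\kappa|S|^{-1/d}\|f\|_2^2\le\T_1(f^2)\le\En_1(f)^{1/2}\Big(\sum_{\{x,y\}\in E}\omega_{xy}(f(x)+f(y))^2\Big)^{1/2}\le\sqrt{2D\,\En_1(f)}\,\|f\|_2 .
\]

(c) The left sides of \eqref{I} and \eqref{FK} are nondecreasing in the weights. \qed

\subsection{Proof of Theorem \ref{thm:avg}}
If $N>n/2$, let $A$ be the global averaging matrix and use \eqref{eq:global} with $p=1$. Now let $N\le n/2$. We first prove a lemma about metrics.

\begin{lemma}\label{lem:metric}
Assume \eqref{I} and $1\le N\le n/2$. Let $\varrho$ be a pseudometric on $V$ with $\sum_{\{x,y\}\in E}\omega_{xy}\varrho(x,y)=1$, and let $B(x,s)$ denote its closed balls. Let $R(x)$ be the least $s\ge0$ with $|B(x,s)|\ge N$. Then
\[
\sum_xR(x)\le4^{d+2}\kappa^{-1}N^{1/d}.
\]
\end{lemma}

\begin{proof}
The triangle inequality shows that $R$ is $1$-Lipschitz for $\varrho$. Fix $x$ with $R(x)>0$, and put $b_i=|B(x,4^{-i}R(x))|$ for $i\ge1$. Then $1\le b_i<N$. Let $i\ge1$ be the first index with $b_{i+1}\ge4^{-d}b_i$; it exists because all $b_i$ are at least $1$. Put $s=s(x)=4^{-i-1}R(x)$. By the choice of $i$,
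\begin{equation}\label{eq:scale}
|B(x,s)|\ge4^{-d}b_i,\qquad |B(x,4s)|=b_i\le4^{-d(i-1)}N=N\big(16s/R(x)\big)^d .
\end{equation}

Consider the $1$-Lipschitz function $\chi_x(y)=\min\{s,(2s-\varrho(x,y))_+\}$. For $0\le t<s$, the set $\{\chi_x>t\}$ contains $B(x,s)$ and has fewer than $N\le n/2$ nodes. By the coarea formula, \eqref{I} and \eqref{eq:scale},
\[
\T_1(\chi_x)\ge\kappa s\,(4^{-d}b_i)^{1-1/d}=\kappa4^{1-d}s\,b_i\,b_i^{-1/d}\ge\kappa4^{-d-1}N^{-1/d}R(x)\,b_i .
\]
Since $4s\le R(x)$, we have $R\le2R(x)$ on $B(x,4s)$. Hence
\begin{equation}\label{eq:local}
\sum_{y\in B(x,4s(x))}R(y)\le2\cdot4^{d+1}\kappa^{-1}N^{1/d}\,\T_1(\chi_x).
\end{equation}

Now scan the nodes with $R(x)>0$ in nonincreasing order of $s(x)$. Keep $x$ if $B(x,2s(x))$ is disjoint from the corresponding balls of the nodes already kept. Every node with positive $R$ then lies in $B(x,4s(x))$ for some kept $x$. The kept functions $\chi_x$ have disjoint supports, so at most two of them vary along any edge. Each is $1$-Lipschitz, and so $\sum_{x\text{ kept}}\T_1(\chi_x)\le2$. Summing \eqref{eq:local} over the kept nodes proves the lemma.
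\end{proof}

We return to the theorem. For a partition $\mathcal P$ of $V$, let $A_{\mathcal P}$ replace a function by its mean on each part. Consider the following finite zero-sum game. The minimizer chooses a partition whose parts all have at least $N$ nodes. The maximizer chooses a nonempty proper subset $S$ of $V$. The payoff is
\[
\|\one_S-A_{\mathcal P}\one_S\|_1\big/\omega(\partial S).
\]

Fix a mixed strategy $\pi$ of the maximizer, and define
\[
\varrho(x,y)=\sum_S\pi_S\frac{|\one_S(x)-\one_S(y)|}{\omega(\partial S)} .
\]
This pseudometric satisfies the hypothesis of Lemma~\ref{lem:metric}. The expected payoff of a partition $\mathcal P$ against $\pi$ is at most
\begin{equation}\label{eq:payoff}
\sum_{U\in\mathcal P}\frac1{|U|}\sum_{x,y\in U}\varrho(x,y).
\end{equation}

We construct a partition for which this is small. Scan the nodes in nondecreasing order of $R$. Declare $x$ a center if no earlier center is within distance $2R(x)$. Then every node $y$ is within $2R(y)$ of a center, and distinct centers satisfy $\varrho(x,z)>2\max\{R(x),R(z)\}$. Assign every node $y$ to a nearest center $z(y)$. All nodes of $B(x,R(x))$ are strictly closer to the center $x$ than to any other center. Thus every part has at least $N$ nodes. By the triangle inequality and Lemma~\ref{lem:metric}, the quantity \eqref{eq:payoff} is at most
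\[
2\sum_y\varrho(y,z(y))\le4\sum_yR(y)\le4^{d+3}\kappa^{-1}N^{1/d}.
\]

By the minimax theorem, some random partition with parts of size at least $N$ achieves this bound in expectation against every $S$. Let $A=\E A_{\mathcal P}$. It is symmetric and doubly stochastic, with entries at most $1/N$, and
\[
\|\one_S-A\one_S\|_1\le4^{d+3}\kappa^{-1}N^{1/d}\omega(\partial S)\quad\text{for all }S.
\]
The coarea formula extends this to all $u$. Each column of $A$ sums to $1$, so its squared norm is at most $1/N$. \qed

\subsection{Proof of Theorem \ref{thm:heat}}
Fix a node $x$. Let $v_\tau=e^{-\tau L}\one_{\{x\}}$, which is a probability vector, and let $\phi(\tau)=\|v_\tau\|_2^2$. Then $\phi'=-2\En_1(v_\tau)\le0$.

Suppose that $\phi=\phi(\tau)\ge8/n$. The function $w=(v_\tau-\phi/4)_+$ is supported on at most $4/\phi\le n/2$ nodes. Since $w^2\ge v_\tau^2-\phi v_\tau/2$ pointwise, we have $\|w\|_2^2\ge\phi/2$. Truncation does not increase $\En_1$, so \eqref{FK} gives
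\[
\phi'\le-2\En_1(w)\le-\kappa4^{-2/d}\phi^{1+2/d}.
\]
Thus $\phi^{-2/d}$ grows at rate at least $2\kappa4^{-2/d}/d$ as long as $\phi\ge8/n$. It follows that
\[
\phi(t)\le\max\{8/n,\,Ct^{-d/2}\}\le C/N .
\]

For $z\in[0,1]$ we have $0\le1-(1-z)^r\le\min\{1,rz\}$. By the spectral theorem, $\|H\|_{2\to2}\le1$ and $\|H\one_{\{x\}}\|_2\le r\sqrt{\phi(t)}\le CN^{-1/2}$. Finally,
\[
I-H=(I-e^{-tL})^r=t^r\Big(\frac1t\int_0^te^{-\tau L}d\tau\Big)^rL^r,
\]
and the middle factor is doubly stochastic. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}
We first set up a multiscale decomposition, which is also used in the next proof. Let $N=2^J\le n$, with $J\ge0$ an integer. For $0\le k\le J$, let $A_k$ be the matrix of Theorem~\ref{thm:avg} at scale $2^k$. Put $Q_0=I$ and $Q_k=A_0A_1\cdots A_{k-1}$. Each $Q_k$ is doubly stochastic, and $\|Q_k\|_{1\to2}\le\sqrt2\,2^{-k/2}$. Telescoping gives
\begin{equation}\label{eq:Q}
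u=\sum_{k=0}^{J+1}Q_kv_k,\qquad v_k=(I-A_k)u\ \ (k\le J),\qquad v_{J+1}=u .
\end{equation}
Moreover,
\begin{equation}\label{eq:v}
|v_k|_1\le C2^{k/d}\T_1(u)\ \ (k\le J),\qquad |v_k|_p\le2|u|_p\ \ (k\le J+1).
\end{equation}
We also need a Gaussian estimate. For any matrix $T$ and $1<q\le2$, the coordinates of $T^\top g$ are Gaussian with standard deviation at most $\|T\|_{1\to2}$. The $L^{q'}$ norm of a standard Gaussian is at most $\sqrt{q'}$. Hence
\begin{equation}\label{eq:moment}
\E\sup_{|v|_q\le1}\langle g,Tv\rangle=n^{-1/q'}\E\|T^\top g\|_{q'}\le\sqrt{q'}\,\|T\|_{1\to2}.
\end{equation}

Let $\theta=1/(d+2)$, so that $1/p=(1-\theta)+\theta/2$. By (R1) and \eqref{eq:moment}, there is a constant $C_0\ge1$ with the following property. For every integer $j_k\ge1$, some subspace $U_k$ of codimension less than $j_k$ satisfies
\[
|Q_kv|_2\le C_0\sqrt{\frac{n}{2^kj_k}}\;|v|_p\qquad(v\in U_k).
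\]
Choose $j_k=\lceil4C_0^2\,2^{k-J}n/N\rceil$. Then $|Q_kv|_2\le2^{J-k-1}|v|_p$ on $U_k$. The vectors $v_k$ depend linearly on $u$. So the conditions $v_k\in U_k$, for $0\le k\le J+1$, define a subspace $U$ of codimension at most $\sum_k(j_k-1)<16C_0^2n/N$.

Let $u\in U$. The last term of \eqref{eq:Q} satisfies $|Q_{J+1}u|_p\le|Q_{J+1}u|_2\le|u|_p/4$. For the other terms we use $|\cdot|_p\le|\cdot|_1^{1-\theta}|\cdot|_2^\theta$ and \eqref{eq:v}. This gives
\[
\frac34|u|_p\le\sum_{k=0}^J\big(C2^{k/d}\T_1(u)\big)^{1-\theta}\big(2^{J-k}|u|_p\big)^\theta\le C\big(N^{1/d}\T_1(u)\big)^{1-\theta}|u|_p^\theta ,
\]
where the sum is geometric because $(1-\theta)/d>\theta$. Therefore $|u|_p\le CN^{1/d}\T_1(u)$ on $U$.

Now work in the space of functions with mean zero, on which $\T_1$ is a norm. We claim that for every $j\ge1$, the inequality $|u|_p\le C(n/j)^{1/d}\T_1(u)$ holds on a subspace of codimension less than $j$.
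\begin{itemize}
\item If $j<32C_0^2$, use the whole space and \eqref{eq:global}.
\item If $32C_0^2\le j\le n$, use the mean-zero functions in $U$, with $N$ the least power of two that is at least $16C_0^2n/j$. Here $1\le N\le32C_0^2n/j\le n$.
\item If $j>n$, use the zero subspace.
\end{itemize}
The theorem follows from (R2). \qed

\subsection{Proof of Theorem \ref{thm:width}}
First we need a lemma.

\begin{lemma}\label{lem:noise}
Let $T$ be a matrix, $1<p\le2$, $a>0$ and $K\ge2$. Then
\[
\E\sup\{\langle g,Tv\rangle:\ |v|_1\le a,\ |v|_p\le Ka\}\le2a\|T\|_{1\to2}\sqrt{p'\log K}.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/\log K\in(0,1]$ and $q'=p'/\eta$. Interpolation gives $|v|_q\le|v|_1^{1-\eta}|v|_p^\eta\le aK^\eta=2a$. Apply \eqref{eq:moment}.
\end{proof}

Rounding $N$ down to a power of two changes $\Psi(N)$ and the radius $\rho=\Psi(N)\sqrt{N/n}$ by bounded factors. We may therefore assume that $N=2^J$. Let
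\[
\F=\{f:\T_m(f)\le1,\ \|f\|_2\le\rho\}.
\]
Put $\Lambda_i=J-i+2$ if $\alpha>1/2$, and $\Lambda_i=J+2$ otherwise. In each of the three cases defining $\Psi$,
\begin{equation}\label{eq:sum}
\sum_{i=0}^{J+1}2^{i(\alpha-1/2)}\sqrt{\Lambda_i}\le C\Psi(N).
\end{equation}

If $m\ge2$, let $H_l$ and $M_l$ be the matrices of Theorem~\ref{thm:heat} at scale $2^l$, for $0\le l\le J$. If $m=1$, let $H_l=A_l$. Put $P_0=I$ and $P_l=H_0H_1\cdots H_{l-1}$. Then $\|P_l\|_{2\to2}\le1$ and $\|P_l\|_{1\to2}\le C2^{-l/2}$, and
\begin{equation}\label{eq:P}
f=P_{J+1}f+\sum_{l=0}^JP_l(I-H_l)f .
\end{equation}
The Frobenius norm of $P_{J+1}$ is at most $C\sqrt{n/N}$. Hence the first term satisfies
\begin{equation}\label{eq:coarse}
\E\sup_{\|f\|_2\le2\rho}\langle g,P_{J+1}f\rangle\le C\rho\sqrt{n/N}=C\Psi(N).
\end{equation}

\paragraph{(1) The order $m$ is even or equal to $1$.} For $f\in\F$, let $h_l=(I-H_l)f$. Theorems~\ref{thm:avg} and~\ref{thm:heat} give
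\[
|h_l|_1\le C2^{l\alpha},\qquad|h_l|_2\le2\sqrt n\,\rho=2\sqrt N\,\Psi(N).
\]
We apply Lemma~\ref{lem:noise} with $p=2$ and $a=C2^{l\alpha}$, where $C\ge1$. We may take $K=2(N/2^l)^\alpha$ if $\alpha>1/2$, and $K=2\sqrt N\Psi(N)$ otherwise. In both cases $\log K\le C\Lambda_l$. Thus
\[
\E\sup_{f\in\F}\langle g,P_lh_l\rangle\le C2^{l(\alpha-1/2)}\sqrt{\Lambda_l}.
\]
Now \eqref{eq:sum}, \eqref{eq:P} and \eqref{eq:coarse} give the result.

\paragraph{(2) The order is $m=2r+1$ with $r\ge1$.} For $f\in\F$, the function $L^rf$ has mean zero and $\T_1(L^rf)\le1$. Apply Theorem~\ref{thm:entropy} with $j=\lceil n/N\rceil$, and let $p$ be its exponent. It divides $\F$ into at most $2^j$ classes such that $|L^r(f-f')|_p\le CN^{1/d}$ whenever $f$ and $f'$ are in the same class.

Choose one representative from each class. The representatives have norm at most $\rho$. Hence the expected maximum of their inner products with $g$ is at most $C\rho\sqrt j\le C\Psi(N)$. The difference between an element of $\F$ and its representative belongs to
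\[
\F'=\{f:\ \|f\|_2\le2\rho,\ \T_1(L^rf)\le2,\ |L^rf|_p\le CN^{1/d}\}.
\]
It remains to bound the Gaussian width of $\F'$.

For $f\in\F'$, decompose $u=L^rf$ as in \eqref{eq:Q}. By \eqref{eq:v}, and by $|u|_1\le|u|_p$ for the last term,
\[
|v_k|_1\le C2^{k/d},\qquad|v_k|_p\le CN^{1/d}\qquad(0\le k\le J+1).
\]
Substituting $I-H_l=2^{2rl/d}M_lL^r$ in \eqref{eq:P} gives
\[
f=P_{J+1}f+\sum_{l=0}^J\sum_{k=0}^{J+1}2^{2rl/d}\,P_lM_lQ_k\,v_k .
\]
The matrix $M_lQ_k$ is a contraction on $\ell_1$, and $P_lM_l$ is a contraction on $\ell_2$. Therefore
\[
\|P_lM_lQ_k\|_{1\to2}\le\min\{\|P_l\|_{1\to2},\|Q_k\|_{1\to2}\}\le C2^{-\max\{k,l\}/2}.
\]
We apply Lemma~\ref{lem:noise} to each term, with $a=C2^{k/d}$ and $\log K\le C(J-k+2)$. Together with \eqref{eq:coarse}, this yields
\[
\E\sup_{f\in\F'}\langle g,f\rangle\le C\Psi(N)+C\sum_{k,l}2^{(2rl+k)/d-\max\{k,l\}/2}\sqrt{J-k+2}.
\]
Group the terms by $i=\max\{k,l\}$, and recall that $\alpha=(2r+1)/d$. The group of index $i$ contributes at most
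\[
2^{i(\alpha-1/2)}\Big(\sum_{k\le i}2^{-(i-k)/d}\sqrt{J-k+2}+\sum_{l\le i}2^{-2r(i-l)/d}\sqrt{J-i+2}\Big)\le C2^{i(\alpha-1/2)}\sqrt{\Lambda_i}.
\]
Inequality \eqref{eq:sum} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}
Let $C_*$ be twice the constant of Theorem~\ref{thm:width}. By Markov's inequality, the supremum in that theorem is at most $C_*\Psi(N)$ with probability at least $1/2$. On this event, homogeneity gives
\[
\langle g,h\rangle\le C_*\max\big\{\Psi(N)\T_m(h),\ \sqrt{n/N}\,\|h\|_2\big\}\qquad\text{for all }h.
\]
Define
\[
Z=\sup_{\|h\|_2\le1}\big\{\langle g,h\rangle-C_*\Psi(N)\T_m(h)\big\}.
\]
This is a nonnegative $1$-Lipschitz function of $g$, and $Z\le C_*\sqrt{n/N}$ with probability at least $1/2$. By (R3), with probability at least $1-e^{-t}$,
\[
Z^2\le2C_*^2n/N+4t .
\]

The rest is the usual argument for penalized least squares. Fix $f$ and let $h=\hat f_\lambda-f$. Strong convexity of the objective gives
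\[
\|\hat f_\lambda-f^*\|_2^2+\|h\|_2^2\le\|f-f^*\|_2^2+2\sigma\langle g,h\rangle+2\lambda\big(\T_m(f)-\T_m(\hat f_\lambda)\big).
\]
By the definition of $Z$ and the assumption on $\lambda$,
\[
2\sigma\langle g,h\rangle\le2\sigma Z\|h\|_2+2\lambda\T_m(h)\le\sigma^2Z^2+\|h\|_2^2+2\lambda\big(\T_m(f)+\T_m(\hat f_\lambda)\big).
\]
Combining the two displays gives $\|\hat f_\lambda-f^*\|_2^2\le\|f-f^*\|_2^2+4\lambda\T_m(f)+\sigma^2Z^2$ for every $f$. \qed

\subsection{Proof of Theorem \ref{thm:rates}}
Take $f=f^*$ and $\lambda=C_*\sigma\Psi(N)$ in Theorem~\ref{thm:oracle}, and integrate the tail bound. For $f^*\in\mathcal K(\beta)$ this gives
\[
\frac1n\E\|\hat f_\lambda-f^*\|_2^2\le C\sigma^2\big(\beta\Psi(N)+1/N\big).
\]
Choose $N=\min\{n,\beta^{-2/(2\alpha+1)}\}$ if $\alpha>1/2$, and $N=\min\{n,1/\beta\}$ otherwise. Since $\Psi$ is nondecreasing and $2/(2\alpha+1)=2d/(2m+d)$, the three rates follow. The last assertion is the case $d=\kappa=1$ and $\beta=n^{-m}$, by Theorem~\ref{thm:class}(a). \qed

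\subsection{Proof of Theorem \ref{thm:lower}}
In this proof the constants may also depend on $\Gamma$. The class $\mathcal K(\beta)$ contains all constant functions, so $\mathcal R(\beta)\ge c\sigma^2/n$ by (R4).

(a) The degree bound gives $\T_m(f)\le(2\Gamma)^m\|f\|_1$. Thus $\mathcal K(\beta)$ contains the $\ell_1$ ball of radius $b=(2\Gamma)^{-m}\beta\sigma n$. The assumption on $\beta$ gives $\beta n\ge\sqrt{\log2n}\ge\sqrt{\log(2/\beta)}$. Hence both terms in the second bound of (R4) are at least $c\sigma^2n\beta\sqrt{\log(2/\beta)}$.

(b) Let $N=\beta^{-2/(2\alpha+1)}\ge1$. We must show that $\mathcal R(\beta)\ge c\sigma^2/N$. This is already proved if $N>n$, so assume $N\le n$. Put $R=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$.

We first bound volumes from below. Let $b_s$ be the size of the graph ball of integer radius $s$ around a given node. As long as $b_s\le n/2$, inequality \eqref{I} gives $b_{s+1}\ge b_s+(\kappa/\Gamma)b_s^{1-1/d}$, and hence $b_{s+1}^{1/d}\ge b_s^{1/d}+c$. Therefore $b_R\ge\min\{n/2,cR^d\}\ge cR^d$.

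Choose a maximal set of nodes at pairwise distance greater than $4R$. By the growth assumption, it has $j\ge n/(\Gamma(4R)^d)\ge cn/N$ elements. For each of its nodes $x$, let
\[
\chi_x(y)=\min\{R,(2R-\operatorname{dist}(x,y))_+\}.
\]
Then $\En_1(\chi_x)\le CR^d$ and $\|\chi_x\|_2^2\ge cR^{d+2}$. The supports of these functions are disjoint, and no edge joins two of them. So $\En_1(f)\le CR^{-2}\|f\|_2^2$ on their $j$-dimensional span. By the min-max principle, $L$ has $j$ eigenvalues that are at most $CR^{-2}$.

Let $f$ lie in the span of the corresponding eigenvectors. By Cauchy--Schwarz and the spectral formula for $\En_m$ \citep[Theorem 3.4]{guan2025},
\[
\T_m(f)\le\sqrt{\Gamma n\,\En_m(f)}\le C\sqrt n\,R^{-m}\|f\|_2\le C\sqrt n\,N^{-\alpha}\|f\|_2 .
\]
Hence $\mathcal K(\beta)$ contains a $j$-dimensional Euclidean ball of radius $c\beta\sigma\sqrt n\,N^\alpha=c\sigma\sqrt{n/N}$. The first bound of (R4) gives $\mathcal R(\beta)\ge c\sigma^2/N$. \qed

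\end{document}
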